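# Spurious likelihood maxima in extreme value generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value generalized additive models are fitted by local maximization of a penalized generalized Pareto likelihood. Their existing asymptotic theory assumes that the expected log-likelihood is concave, and this assumption never holds. We ask whether a local maximizer can then be wrong. The answer depends on the sign of the shape function and on the link for the scale. With the usual log link and nonnegative shape, the population likelihood has no spurious local maximum for any covariate distribution. All stationary points of the penalized likelihood in an arbitrary bounded parameter range converge at the nonparametric rate, and under a standard design condition there is only one. For negative shapes, however close to zero, this fails: with $q$ linear covariates there can be $2^q$ local maxima, one for each sign pattern of the shape coefficients. With the identity link, all stationary points converge whenever the true shape stays above $-1/2$, even if it changes sign.

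## 1 Introduction

Exceedances over a high threshold are commonly described by the generalized Pareto distribution (GPD), which has a shape and a scale parameter. Smith (1987) and Drees et al. (2004) studied suitably chosen roots of its likelihood equations. Dombry et al. (2023) proved that the global maximizer is consistent and, with probability tending to one, unique. Zhang and Shaby (2022) obtained a corresponding result for the generalized extreme value distribution. These results concern a shape and a scale that do not depend on covariates. Unrestricted maximum likelihood estimation in a Fréchet regression model was recently studied by Reverbel and Segers (2026).

Davison and Smith (1990) introduced covariates into the GPD. Chavez-Demoulin and Davison (2005) used generalized additive models (GAM), and the R package `evgam` of Youngman (2022) made this approach routine. Yoshida (2023) developed asymptotic theory for the penalized spline estimator with additive shape and additive log-scale. Condition (C1) in the revised version of that paper requires the expected log-likelihood to be concave, and consistency is derived from a convexity argument.

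This condition cannot be satisfied (Remark 1). The matter is more than technical, because software returns a root of the likelihood equations in a space of large dimension. A theorem about the global maximizer, or about a root near the truth, does not cover that output. We therefore ask: can the likelihood of an extreme value GAM have stationary points far from the truth, even with a correct model and a large sample? To our knowledge, this has not been studied even for linear GPD regression.

The answer is summarized below.

| Link for the scale | Nonnegative shape | Negative shape allowed |
|---|---|---|
| log | no (Theorems 1–3) | yes, exponentially many local maxima (Theorem 4) |
| identity | no (Theorems 1, 2) | no (Theorems 1, 2) |

Theorem 2 gives the $L_2$-rate stated by Yoshida (2023) simultaneously for all stationary points. It needs neither concavity nor any condition on the covariate distribution. Under the identity link it also covers shape functions that change sign, which that paper excludes.

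The strategy of controlling all stationary points through the derivative in the direction of the truth is due to earlier work on nonconvex M-estimation, notably Loh and Wainwright (2015) and Mei et al. (2018). The new ingredients here are an inequality showing that this derivative has the right sign (Lemma 1), a truncation that handles the moving endpoint of the GPD (Lemma 2), and the construction of the spurious maxima.

Section 2 writes the GPD in terms of its hazard, and Section 3 defines the estimator. Section 4.1 lists the conditions and Section 4.2 states the results. Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Extreme value theory

For a shape $\gamma\in\mathbb R$ and a scale $\sigma>0$, put
$$
\mu(y)=\sigma+\gamma y,\qquad y^*=\sup\{y\ge0:\mu(y)>0\},\qquad \Lambda(y)=\int_0^y\frac{dx}{\mu(x)},
$$
with $\Lambda(y)=\infty$ for $y\ge y^*$. The GPD has survival function $S=e^{-\Lambda}$ and density $S/\mu$ on $[0,y^*)$. Thus $\mu$ is its reciprocal hazard, as in Smith (1987). The minus log-density is
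$$
\ell(y\mid\gamma,\sigma)=\log\mu(y)+\Lambda(y)=\log\sigma+(1+\gamma)\Lambda(y),\qquad 0\le y<y^*,\tag{1}
$$
and we set $\ell=\infty$ for $y\ge y^*$.

Let the subscript $0$ refer to a second GPD. If $y^*\ge y_0^*$, then $E_0[\Lambda(Y)]=\int S_0/\mu=E_0[\mu_0(Y)/\mu(Y)]$. The Kullback–Leibler divergence is therefore
$$
\mathrm{KL}=E_0\left[\phi\left(\frac{\mu_0(Y)}{\mu(Y)}\right)\right],\qquad \phi(x)=x-1-\log x.\tag{2}
$$
It is infinite if $y^*<y_0^*$. This hazard form is familiar in survival analysis (Hjort 1992).

### 2.2 Extreme value theory in regression

Let $Y^*$ be the response and $V=(X,Z)\in\mathcal X\times[0,1]^d$ the covariates. Here $\mathcal X\subset\mathbb R^p$ is compact and the first entry of $X$ is one. For a deterministic threshold function $\tau_N$, write
$$
S_N(y\mid v)=P\{Y^*-\tau_N(v)>y\mid Y^*>\tau_N(v),V=v\}.
$$
This is approximated by the survival function $S_0(y\mid v)$ of a GPD with shape $\gamma_0(v)$ and scale $\sigma_0(v)$. The scale may depend on $N$.

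## 3 Extreme Value Generalized Additive Models

### 3.1 Peak over threshold

From $N$ independent copies of $(Y^*,V)$, we retain those above the threshold. Their number $n$ is binomial with mean $Np_N$, where $p_N=P\{Y^*>\tau_N(V)\}$. We work conditionally on $n$. The excesses and their covariates, $(Y_i,V_i)$ for $i=1,\dots,n$, are then i.i.d.

From now on, $(Y,V)$ denotes one such pair. We write $Pf=E[f(Y,V)]$ and $P_nf=n^{-1}\sum_i f(Y_i,V_i)$. The law of $V$ may vary arbitrarily with $N$.

### 3.2 Generalized additive model

Let $\mathcal T_K$ be the space of functions $x^\top\beta+\sum_{j=1}^d g_j(z^{(j)})$, where each $g_j$ is a spline of degree $\xi$ with $K$ equidistant interior knots. Its dimension is $D\le p+d(K+\xi)$. The model is $\theta=(\gamma,\eta)\in\mathcal T_K^2$, where
$$
\eta=\log\sigma\quad\text{(log link)}\qquad\text{or}\qquad\eta=\sigma\quad\text{(identity link)}.
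$$
Let $g_j$ and $s_j$ be the components of $\gamma$ and $\eta$. For $1\le m\le\xi$ and $\lambda_j,\nu_j\ge0$, the objective is
$$
\ell_{pen}(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i\mid\theta(V_i))+J(\theta),\qquad
J(\theta)=\sum_{j=1}^d\int_0^1\left[\lambda_j\{g_j^{(m)}\}^2+\nu_j\{s_j^{(m)}\}^2\right].
$$

Some restriction is necessary, since $\ell_{pen}$ is unbounded below when shapes less than $-1$ are allowed. Fix any box
$$
\mathcal B=[\gamma_-,\gamma_+]\times[1/B,B],\qquad -1<\gamma_-<\gamma_+,\quad B>1.
$$
Let $\sigma_*$ be a positive continuous reference scale, which is deterministic but may depend on $N$. For heavy tails one can take $\sigma_*=\tau_N$. Define
$$
\Theta=\{\theta\in\mathcal T_K^2:(\gamma(v),\sigma(v)/\sigma_*(v))\in\mathcal B\text{ for all }v\}.
$$
This set is compact and convex under either link. The map $\ell_{pen}:\Theta\to(-\infty,\infty]$ is continuous, and it is smooth where finite.

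For $\theta\in\Theta$ with $\ell_{pen}(\theta)<\infty$, let
$$
\Delta(\theta)=\max_{\theta'\in\Theta}\langle\nabla\ell_{pen}(\theta),\theta-\theta'\rangle\ge0 .
$$
We call $\theta$ *stationary* if $\Delta(\theta)=0$. Every local minimizer on $\Theta$ with finite objective is stationary. So is every root of the unconstrained penalized likelihood equations that lies in $\Theta$. The box can therefore be checked after fitting instead of being imposed.

**Remark 1.** The expected log-likelihood is not concave under either link. Suppose that $E[\log(1+Y)]<\infty$, and take the constant functions $\sigma=1$ and $\gamma\ge1$. Then
$$
E[\ell(Y\mid\gamma,1)]=(1+1/\gamma)E[\log(1+\gamma Y)]
$$
tends to infinity and is $O(\log\gamma)$ as $\gamma\to\infty$. No convex function of $\gamma$ has both properties.

## 4 Asymptotic Theory

### 4.1 General condition

We consider two scenarios.

- **(L)** The link is the log link and $\gamma_-\ge0$. In this case we put $\kappa=0$.
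- **(I)** The link is the identity link and $\gamma_0\ge-\kappa$ for a fixed $\kappa\in[0,1/2)$.

Scenario (L) corresponds to the positive and zero shapes, (S1) and (S3), of Yoshida (2023). In (I), both the true and the fitted shape may change sign. The conditions are as follows.

- **(A1)** $(\gamma_0(v),\sigma_0(v)/\sigma_*(v))\in\mathcal B$ for all $v$.
- **(A2)** For some $\alpha_N\in[0,1]$, $|S_N(y\mid v)-S_0(y\mid v)|\le\alpha_NS_0(y\mid v)$ for all $y\ge0$ and all $v$.
- **(A3)** $\bar\theta$ is a deterministic element of $\Theta$ with $\bar\gamma\ge\gamma_0$ and $\bar\sigma\ge\sigma_0$.
- **(A4)** For a constant $C_0$, $\sup_vf(v)^2\le C_0D\,E[f(V)^2]$ for all $f\in\mathcal T_K$.

Distances are measured by
$$
\|\theta-\theta'\|_{L_2}^2=E\left[\{\gamma(V)-\gamma'(V)\}^2+\{\log\sigma(V)-\log\sigma'(V)\}^2\right]
$$
and by the corresponding supremum distance $\|\cdot\|_\infty$.

Condition (A2) is a second-order condition that is uniform in $y$. For example, suppose that $P(Y^*>y\mid v)=G_v(y)\{1+O(G_v(y)^{-\rho})\}$ uniformly, where $G_v$ is a shifted GPD survival function and $\rho<0$. If $G_v(\tau_N(v))=O(p_N)$ uniformly, then (A2) holds with $\alpha_N=O(p_N^{-\rho})$.

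Condition (A3) names a spline approximation of the truth, and the bounds below hold for any such choice. Suppose that $\gamma_0$ and $\eta_0$ are additive with uniformly bounded $m$th derivatives, and that the true values stay away from the two upper faces of $\mathcal B$. Under (I), suppose also that $\sigma_*=1$. Spline quasi-interpolants (de Boor 2001), shifted upward by constants of order $K^{-m}$, then satisfy (A3) for large $K$, with
$$
\|\bar\theta-\theta_0\|_\infty=O(K^{-m}),\qquad J(\bar\theta)=O\Big(\max_j(\lambda_j+\nu_j)\Big).\tag{3}
$$

Condition (A4) is the usual norm comparison for additive splines under a nondegenerate design. It is used only in Theorem 3.

### 4.2 Main results

We begin with the population likelihood under an exact GPD. For a measurable parameter function $\theta$, let $\mathcal R(\theta)=E[\mathrm{KL}(\theta_0(V),\theta(V))]$. No box or smoothness is needed here.

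**Theorem 1.** *Suppose that the link is the log link and $\gamma_0\ge0$, or that it is the identity link and $\gamma_0$ is arbitrary. If $0<\mathcal R(\theta)<\infty$, then*
$$
t\mapsto\mathcal R(\theta_0+t(\theta-\theta_0))
$$
*is strictly increasing on $[0,1]$. Hence, on any convex class containing $\theta_0$ and for any law of $V$, every local minimizer with finite risk equals $\theta_0$ almost surely.*

The next theorem is the finite-sample counterpart.

**Theorem 2.** *Suppose that (A1)–(A3) hold in scenario (L) or (I). There is a constant $C$, depending only on $\mathcal B$ and $\kappa$, with the following property. For any $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$
\|\theta-\theta_0\|_{L_2}\le C\left\{\frac1\varepsilon\sqrt{\frac Dn}+\alpha_N+\|\bar\theta-\theta_0\|_{L_2}+\sqrt{J(\bar\theta)+\Delta(\theta)}\right\}
$$
*simultaneously for all $\theta\in\Theta$ with $\ell_{pen}(\theta)<\infty$ and all smoothing parameters. In particular, if (3) holds and $\lambda_j,\nu_j=O(K^{-2m})$, then*
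$$
\sup_{\hat\theta\ \mathrm{stationary}}\|\hat\theta-\theta_0\|_{L_2}=O_P\left(\sqrt{K/n}+K^{-m}+\alpha_N\right).
$$

With $K\asymp n^{1/(2m+1)}$, the rate is $n^{-m/(2m+1)}+\alpha_N$. The term $\Delta(\theta)$ is observable, so the theorem also bounds the error of an algorithm stopped before convergence. Uniformity in the smoothing parameters allows them to be chosen from the data.

**Remark 2.** The covariates of the exceedances can degenerate when a constant threshold increases and the shape varies (see arXiv:2510.01535). Theorem 2 remains valid in that case, with the error measured under their law.

For a nondegenerate design, the stationary points coincide.

**Theorem 3.** *Suppose that (A1)–(A4) hold in scenario (L). Let*
$$
r_N=\sqrt{D/n}+\alpha_N+\|\bar\theta-\theta_0\|_\infty+J(\bar\theta)^{1/2},
$$
*and suppose that $Dr_N^2\to0$. Then, with probability tending to one, $\ell_{pen}$ has exactly one stationary point in $\Theta$, namely its global minimizer on $\Theta$.*

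The condition $Dr_N^2\to0$ holds for every $m\ge1$ under (3), with $K\asymp n^{1/(2m+1)}$, $\lambda_j,\nu_j=O(K^{-2m})$ and $\alpha_N=O(K^{-m})$.

It remains to consider the log link with negative shape, which is scenario (S2) of Yoshida (2023). Let $X=(1,W^\top)^\top$, where $W\in\mathbb R^q$ is independent of $Z$ and
$$
P(W=0)=1-\pi,\qquad P(W=e_j)=P(W=-e_j)=\frac{\pi}{2q},\quad j=1,\dots,q.
$$
Here $e_j$ is the $j$th unit vector, and $\mathcal X$ is the support of $X$. Fix $a>0$ and $b\in(0,1)$ with $a(1+b)<1/2$. Let $Y$ given $V$ follow exactly the GPD with
$$
\gamma_0=-a\Big(1+b\sum_{j=1}^qW_j\Big),\qquad\sigma_0=\sigma_*=1.\tag{4}
$$
Write $\beta_j$ for the coefficient of $W_j$ in the shape. Its true value is $-ab$.

**Theorem 4.** *Consider (4) with the log link and any box satisfying*
$$
\gamma_-\le-a(1+b),\qquad\gamma_+\ge-a(1-b),\qquad B\ge\frac{1+b}{1-b}.
$$
*There is $\pi_0>0$, depending only on $a$, $b$ and $\mathcal B$, such that the following holds for every fixed $\pi\in(0,\pi_0)$ and $q\ge1$, and for any smoothing parameters.*

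*If $D/n\to0$, then with probability tending to one, $\ell_{pen}$ has a local minimizer on $\Theta$ with finite objective for each of the $2^q$ strict sign patterns of $(\beta_1,\dots,\beta_q)$. At least $2^q-1$ of them satisfy*
$$
\|\hat\gamma-\gamma_0\|_{L_2}\ge ab\sqrt{\pi/q}.
$$

*Suppose further that $d=0$, that $(-a,1)$ is interior to $\mathcal B$, and that $b$ is small enough given $a$, $q$ and $\mathcal B$. Then these minimizers can be taken in the interior of $\Theta$, so that they solve the likelihood equations.*

Thus a local maximum of the likelihood can report that a covariate makes the tail heavier when it makes it lighter. Since $a$ is arbitrarily small, the condition $\gamma_0\ge0$ for the log link cannot be relaxed to any negative lower bound.

**Remark 3.** The data in (4) satisfy the model under both links. Under the identity link, Theorem 2 applies with $\bar\theta=\theta_0$ and $\alpha_N=0$, and every stationary point is within $O_P(\sqrt{D/n})$ of the truth. The spurious maxima are therefore caused by the link alone. In general the two links define different models. Eastoe and Tawn (2009) pointed out another drawback of the log link, its lack of threshold stability.

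## 5 Conclusion

The likelihood of an extreme value GAM is never concave, but for nonnegative shape it has a monotonicity property that is enough to control all stationary points. For negative shape, this property fails under the log link and survives under the identity link.

The results have three limits. The constant in Theorem 2 depends on the box and is not explicit. Under the log link, Theorems 2 and 3 do not cover roots whose fitted shape is negative somewhere. Finally, Theorem 4 uses an unbalanced discrete design, and we have not characterized the designs that produce spurious maxima for short tails.

## Appendix A Outline of proof of theorems

We divide $Y$ and all scales by $\sigma_*(V)$. This changes $\ell$ by a term free of $\theta$ and transforms $\eta$ affinely. We may therefore assume $\sigma_*=1$. Each coordinate of a difference of two elements of $\Theta$ still lies in a fixed linear space of dimension $D$.

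We regard $\mathcal B$ as a rectangle in the coordinates $(\gamma,\eta)$. On it, Euclidean distance is equivalent to the distance in $(\gamma,\log\sigma)$. Unless stated otherwise, $c,C>0$ depend only on $\mathcal B$ and $\kappa$.

Fix two parameter values $\bar\theta$ and $\theta$, and put $u=\theta-\bar\theta$. Bars denote quantities belonging to $\bar\theta$. The derivative of $\mu$ at $\theta$ in the direction $u$ is
$$
\dot\mu=\mu-\bar\mu+\zeta,\qquad
\zeta=\begin{cases}\sigma\log(\sigma/\bar\sigma)-\sigma+\bar\sigma\ \ge0,&\text{log link},\\0,&\text{identity link}.\end{cases}
$$
Put $g=\dot\mu/\mu$ and $T(y,u)=u^\top\nabla\ell(y\mid\theta)$. By (1), $T=g-\int_0^yg/\mu$. For $y<\min(y^*,\bar y^*)$, this gives
$$
T(y,u)=\Psi(y)+\left\{g(y)-\int_0^y\frac g{\bar\mu}\right\},\qquad
\Psi(y)=\int_0^y\frac{(\mu-\bar\mu)\dot\mu}{\mu^2\bar\mu}.\tag{5}
$$
When $g$ is bounded on $[0,\bar y^*)$, the term in braces has mean zero under $\bar\theta$.

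Lemma 1 shows that $\Psi$ is positive, although its integrand can be negative. The function $T$ is singular at the fitted endpoint, so Lemma 2 replaces it by a Lipschitz minorant whose mean is still positive. Lemma 3 transfers this bound to the true distribution, and Lemma 4 transfers it to the sample.

We repeatedly use the change of variable $t=\Lambda(y)$, for which $\mu=\sigma e^{\gamma t}$ and $y/\mu=\int_0^te^{-\gamma x}dx$. If $\gamma\ge-\kappa$ and $\sigma\ge1/B$, it gives
$$
1/\mu\le Be^{\kappa t},\qquad y/\mu\le te^{\kappa t}.\tag{6}
$$

## Appendix B Lemmas

**Lemma 1.** *Let $\theta\ne\bar\theta$. Under the identity link, or under the log link with $\gamma,\bar\gamma\ge0$, we have $\Psi(y)>0$ for $0<y<\min(y^*,\bar y^*)$.*

*Proof.* For the identity link, $\dot\mu=\mu-\bar\mu$ and the claim is immediate. For the log link, rescale so that $\bar\sigma=1$, and put $s=\log\sigma$ and $\delta=\gamma-\bar\gamma$. Then
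$$
(\mu-\bar\mu)\dot\mu=(\sigma-1+\delta y)(\sigma s+\delta y).\tag{7}
$$
If $\delta s\ge0$, this is positive for $y>0$.

In the other two cases we use the following consequence of integration by parts. If $\int_0^yf>0$ for all $y>0$, and $w$ is positive, smooth and nonincreasing, then $\int_0^yfw>0$ for all $y>0$.

*Case $s<0<\delta$.* Put $x=\sigma+\delta y$ and $x_1=\sigma(1-s)\in(\sigma,1)$. Then $\Psi'=fw$ with
$$
f=\frac{(x-1)(x-x_1)}{x^2},\qquad w=\left(\frac{\sigma+\delta y}{\sigma+\gamma y}\right)^2\frac1{1+\bar\gamma y}.
$$
The weight $w$ is nonincreasing because $\delta\le\gamma$ and $\bar\gamma\ge0$. The function $f$ is positive except for $x\in[x_1,1]$. It therefore suffices to check its integral up to $x=1$:
$$
\int_\sigma^1\frac{(x-1)(x-x_1)}{x^2}dx=2-\sigma-\sigma(1-s)^2=2\sigma\left(e^{|s|}-1-|s|-\frac{s^2}2\right)>0 .
$$

*Case $\delta<0<s$.* Put $x=|\delta|y$ and $A=\sigma s>\sigma-1$. Then $\Psi'=fw$ with
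$$
f=\frac{(\sigma-1-x)(A-x)}{1+x},\qquad w=\frac{1+|\delta|y}{1+\bar\gamma y}\,\frac1{(\sigma+\gamma y)^2}.
$$
The weight is nonincreasing because $|\delta|\le\bar\gamma$ and $\gamma\ge0$. Now $f$ is positive except for $x\in[\sigma-1,A]$. Using $\log(1+A)\ge2A/(2+A)$ and then $1+A>\sigma$, we obtain
$$
\int_0^Af\,dx=\sigma\{(1+A)\log(1+A)-A\}-\frac{A^2}2\ge\frac{\sigma A}2\{\log(1+A)-s\}>0 .\qquad\square
$$

**Lemma 2.** *In scenario (L) or (I), let $\bar\theta\in\mathcal B$ with $\bar\gamma\ge-\kappa$. There is a function*
$$
\tilde T(y,u)=T(0,u)+\int_0^{\bar\Lambda(y)}k(t,u)\,dt,\qquad 0\le y<\bar y^*,\quad\theta=\bar\theta+u\in\mathcal B,
$$
*with the following properties.*

1. *$\tilde T(y,u)\le T(y,u)$ whenever $y<y^*$.*
2. *$T(0,\cdot)$ and $k(t,\cdot)$ vanish at $u=0$. They are Lipschitz with constants $C$ and $C(1+t)e^{\kappa t}$, respectively.*
3. *$\bar E[\tilde T(Y,u)]\ge c|u|^2$, where $\bar E$ refers to the GPD with parameter $\bar\theta$.*

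*Proof.* **Construction.** Put $t=\bar\Lambda(y)$ and $R=\bar\mu/\mu$. Where $\mu>0$, we have $g=1-R+\zeta/\mu$ and $0\le\zeta/\mu\le C$. Indeed, $\zeta=0$ in (I) and $\mu\ge1/B$ in (L). From $dy/dt=\bar\mu$ and $\partial_y\ell=(1+\gamma)/\mu$, we obtain
$$
\frac{dR}{dt}=\bar\gamma R-\gamma R^2,\qquad\frac{d\Psi}{dt}=(R-1)\left(R-1-\frac\zeta\mu\right),
$$
$$
\frac{dT}{dt}=k_0:=(1+\gamma)\left(1-\frac\zeta{\bar\mu}\right)R^2-(1+\bar\gamma)R
=R\left\{(1+\gamma)\left(R-\frac\zeta\mu\right)-(1+\bar\gamma)\right\}.
$$

Let $y_0=1/(2B)$. On $[0,y_0]$, both $\mu$ and $\bar\mu$ lie in $[1/(2B),C]$. Since $\gamma_->-1$, there is $c_1>0$ with $-(1+c_1)\gamma_-<1$. Comparing the coefficients of $R^2$ above, we can choose a constant $M_0\ge1$ such that $R\le M_0$ on $[0,y_0]$ and
$$
k_0\ge0,\qquad\frac{d\Psi}{dt}\ge(1+c_1)\frac{dR}{dt}\qquad\text{whenever }R\ge M_0.\tag{8}
$$
Then choose $M>M_0$ with $(1+c_1)(M-M_0)\ge M$.

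Let $\chi$ equal $0$ on $(-\infty,1/(2M)]$, equal $1$ on $[1/M,\infty)$, and be linear in between. Define $k=\chi(\mu/\bar\mu)k_0$, with $k=0$ wherever $\chi(\mu/\bar\mu)=0$.

**Properties 1 and 2.** Where $\mu>0$, the functions $k$ and $k_0$ differ only if $R>M$. There $k\le k_0$ by (8). This proves property 1.

The functions $\chi(r)/r$ and $\chi(r)/r^2$, extended by zero, are bounded and Lipschitz on $\mathbb R$. By (6), $r=\mu/\bar\mu$ is Lipschitz in $u$ with constant $C(1+t)e^{\kappa t}$. The factor $(1+\gamma)(1-\zeta/\bar\mu)$ is bounded and Lipschitz in $u$, uniformly in $t$. Finally, $T(0,u)=(\sigma-\bar\sigma+\zeta)/\sigma$, and $k_0=0$ at $u=0$. This proves property 2.

**Property 3.** The ratio $\mu/\bar\mu$ is monotone on $[0,\bar y^*)$. Hence the set where it is at least $1/M$ is an interval with endpoints $0$ and some $y_1\in(y_0,\bar y^*]$. Before $y_1$ we have $\tilde T=T$, and after $y_1$ we have $k\ge0$. Thus $\tilde T(y,u)\ge T(y\wedge y_1,u)$.

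Both $R$ and $g$ are bounded on $[0,y_1)$. Fubini's theorem gives
$$
\bar E\left[\int_0^{Y\wedge y_1}g/\bar\mu\right]=\bar E[g(Y)I(Y\le y_1)].
$$
It follows from (5) that
$$
\bar E[\tilde T(Y,u)]\ge\bar E[\Psi(Y)I(Y\le y_1)]+\bar S(y_1)\{\Psi(y_1)+g(y_1)\},
$$
where the last term is absent if $y_1=\bar y^*$.

If $y_1<\bar y^*$, then $R$ increases on $[0,y_1]$ from $R(0)\le M_0$ to $M$. By Lemma 1, $\Psi\ge0$ at the point where $R=M_0$. Hence (8) gives $\Psi(y_1)\ge(1+c_1)(M-M_0)\ge M$, whereas $g(y_1)\ge1-M$. The last term is therefore nonnegative. Using Lemma 1 again, we obtain in both cases
$$
\bar E[\tilde T(Y,u)]\ge\bar E[\Psi(Y)I(Y\le y_0)].\tag{9}
$$

Write $u=h\omega$ with $h>0$ and $|\omega|=1$. On $[0,y_0]$, the functions $(\mu-\bar\mu)/h$ and $\dot\mu/h$ extend continuously to $h=0$, jointly in $(y,\bar\theta,\omega,h)$. At $h=0$ they equal the same nonzero affine function of $y$. The right side of (9), divided by $h^2$, thus extends continuously to the compact set
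$$
\{(\bar\theta,\omega,h):\bar\theta\in\mathcal B,\ |\omega|=1,\ h\ge0,\ \bar\theta+h\omega\in\mathcal B\}.
$$
It is positive at $h=0$, and it is positive for $h>0$ by Lemma 1. Its minimum is the required $c$. $\square$

For $u=\theta-\bar\theta$ with $\theta\in\Theta$, let $f_u(y,v)$ be the function $\tilde T(y,u(v))$ constructed at $\bar\theta(v)$.

**Lemma 3.** *Suppose that (A1)–(A3) hold in scenario (L) or (I). Then $Y<\bar y^*(V)$ almost surely, and*
$$
Pf_u\ge c\|u\|_{L_2}^2-C\|u\|_{L_2}\left(\alpha_N+\|\bar\theta-\theta_0\|_{L_2}\right).
$$
*Moreover, $f_0=0$ and $|f_u-f_{u'}|(y,v)\le G(y,v)|u(v)-u'(v)|$, where $E[G^2\mid V]\le C$.*

*Proof.* Fix $v$. Since $\bar\mu\ge\mu_0$, we have $S_N\le2S_0\le2\bar S$. Therefore $P\{\bar\Lambda(Y)>t\mid v\}\le2e^{-t}$, and $Y<\bar y^*$ almost surely. By Lemma 2 we may take $G=C(1+\bar\Lambda)^2e^{\kappa\bar\Lambda}$. Its conditional second moment is bounded because $\kappa<1/2$.

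Next fix $y<\bar y^*$ and put $t=\bar\Lambda(y)$. For $h\in[0,1]$, let $S_{(h)}$ be the GPD survival function with reciprocal hazard $\mu_{(h)}=\mu_0+h(\bar\mu-\mu_0)$. Put $t_h=-\log S_{(h)}(y)\ge t$. The map $h\mapsto S_{(h)}(y)$ is continuous and nondecreasing, and it is smooth where positive. There, (6) gives
$$
\partial_hS_{(h)}(y)=e^{-t_h}\int_0^y\frac{\bar\mu-\mu_0}{\mu_{(h)}^2}\le C|\bar\theta-\theta_0|(1+t_h)^2e^{-(1-\kappa)t_h}.
$$
We may replace $t_h$ by $t$ on the right after enlarging $C$. Integrating over $h$ and using (A2), we obtain
$$
|S_N(y\mid v)-\bar S(y)|\le C(\alpha_N+|\bar\theta-\theta_0|)(1+t)^2e^{-(1-\kappa)t}.
$$
Consequently,
$$
\begin{aligned}
\left|E[f_u\mid v]-\bar E[\tilde T(Y,u)]\right|
&=\left|\int_0^\infty k(t,u)\,(S_N-\bar S)(\bar\Lambda^{-1}(t))\,dt\right|\\
&\le C|u|(\alpha_N+|\bar\theta-\theta_0|)\int_0^\infty(1+t)^3e^{-(1-2\kappa)t}dt .
\end{aligned}
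$$
The last integral is finite. Property 3 of Lemma 2 and the Cauchy–Schwarz inequality finish the proof. $\square$

**Lemma 4.** *Let $\mathcal U\ni0$ be a subset of a product of two linear spaces of bounded functions of $v$, each of dimension at most $D$. Suppose that $f_0=0$ and $|f_u-f_{u'}|(y,v)\le G(y,v)|u(v)-u'(v)|$, where $E[G^2\mid V]\le C_G^2$. Then*
$$
E\left[\sup_{u\in\mathcal U,\ \|u\|_{L_2}\le r}(P-P_n)f_u\right]\le4C_G\,r\sqrt{D/n}.
$$

*Proof.* We use the vector contraction inequality of Maurer (2016). Let $a_i$ and $b_i$ be functions on a countable set, with values in $\mathbb R$ and $\mathbb R^2$, such that $|a_i(u)-a_i(u')|\le|b_i(u)-b_i(u')|$. Then, for independent Rademacher signs,
$$
E\sup_u\sum_i\epsilon_ia_i(u)\le\sqrt2\,E\sup_u\sum_{i}\sum_{k=1}^2\epsilon_{ik}b_{ik}(u).
$$
By continuity we may restrict our supremum to a countable dense subset. Symmetrization and this inequality bound the expectation in the lemma by
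$$
\frac{2\sqrt2}nE\sup_u\sum_{i,k}\epsilon_{ik}G(Y_i,V_i)u_k(V_i).
$$
Expand $u_k$ in a basis $(\psi_{kl})_l$ that is orthonormal for the law of $V$. The Cauchy–Schwarz and Jensen inequalities bound the last expectation by
$$
r\Big\{n\sum_{k,l}E[G^2\psi_{kl}(V)^2]\Big\}^{1/2}\le C_G\,r\sqrt{2Dn}.\qquad\square
$$

## Appendix C Proof of Theorems

**Proof of Theorem 1.** It suffices to treat one $v$ at which $0<\mathrm{KL}(\theta_0,\theta)<\infty$, and then to integrate. Let $\theta_t=\theta_0+t(\theta-\theta_0)$.

Under the identity link, $\mu_t=(1-t)\mu_0+t\mu$ is positive on $[0,y_0^*)$. For all but at most one $y$, the ratio $\mu_0/\mu_t$ moves strictly monotonically away from $1$ as $t$ increases. The claim follows from (2).

Under the log link, finiteness of the divergence forces $\gamma\ge0$. We have
$$
\partial_t\phi(\mu_0/\mu_t)=\frac{(\mu_t-\mu_0)\,\partial_t\mu_t}{\mu_t^2}
=\frac{t(a_t+\delta y)(b_t+\delta y)}{\mu_t^2},
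$$
where $\delta=\gamma-\gamma_0$, $a_t=(\sigma_t-\sigma_0)/t$ and $b_t=\sigma_t\log(\sigma/\sigma_0)$. The numerator is at least $-(a_t-b_t)^2/4$, and $\mu_t\ge\min(\sigma,\sigma_0)$. The derivative is thus bounded below uniformly in $(t,y)$, and we may interchange the expectation and integration in $t$.

Let $\Psi_t$ be the function in (5) for the pair $(\bar\theta,\theta)=(\theta_0,\theta_t)$. For this pair $\dot\mu=t\,\partial_t\mu_t$, so
$$
E_0[\partial_t\phi(\mu_0/\mu_t)]=\frac1t\int_0^\infty\Psi_t'(y)S_0(y)\,dy=\frac1tE_0[\Psi_t(Y)].
$$
The second equality uses Fubini's theorem, which applies because $\Psi_t'$ is negative only on a bounded interval, by (7). The right side is positive by Lemma 1, and integration in $t$ proves the claim. $\square$

**Proof of Theorem 2.** Let $u=\theta-\bar\theta$, where $\ell_{pen}(\theta)<\infty$. Since $J$ is convex and nonnegative, $\langle\nabla J(\theta),u\rangle\ge-J(\bar\theta)$. Property 1 of Lemma 2 then gives
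$$
P_nf_u\le\langle\nabla\ell_{pen}(\theta),u\rangle+J(\bar\theta)\le\Delta(\theta)+J(\bar\theta).\tag{10}
$$

Put $\mathcal Z(r)=\sup_{\|u\|_{L_2}\le r}(P-P_n)f_u\ge0$. Let $r_0=C_1\varepsilon^{-1}\sqrt{D/n}$ and $r_j=2^jr_0$, and let $c$ be the constant of Lemma 3. Lemmas 3 and 4 and Markov's inequality give
$$
\sum_{j\ge0}P\{\mathcal Z(2r_j)>cr_j^2/2\}\le\sum_{j\ge0}\frac{C\sqrt{D/n}}{r_j}\le\varepsilon
$$
for a large enough constant $C_1$. These events do not involve the smoothing parameters.

Outside their union, every $u$ with $\|u\|_{L_2}\ge r_0$ satisfies $(P-P_n)f_u\le c\|u\|_{L_2}^2/2$. For such $u$, Lemma 3 and (10) yield
$$
\frac c2\|u\|_{L_2}^2\le C\|u\|_{L_2}\left(\alpha_N+\|\bar\theta-\theta_0\|_{L_2}\right)+J(\bar\theta)+\Delta(\theta).
$$
Solving this quadratic inequality and applying the triangle inequality proves the first assertion. The second follows from (3). $\square$

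**Proof of Theorem 3.** A global minimizer on $\Theta$ exists and is stationary. Fix $h\in(0,1/40]$, and define the convex set $\Theta_h=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le h\}$. By Theorem 2 and (A4),
$$
\sup_{\hat\theta\ \mathrm{stationary}}\|\hat\theta-\bar\theta\|_\infty=O_P(\sqrt D\,r_N)=o_P(1).
$$
Hence all stationary points lie in $\Theta_h$ with probability tending to one. It suffices to show that, for a suitable $h$, $\ell_{pen}$ is strictly convex on $\Theta_h$ with probability tending to one.

Fix $v$ and a value $\theta\in\mathcal B$ within distance $h$ of $\theta_0(v)$. Put $t=\Lambda_0(y)$ and $R=\mu_0/\mu$. If $\gamma_0\ge2h$, then $\gamma\ge\gamma_0/2$ and $R\le C$. Otherwise $\mu_0\le Be^{2ht}$ and $\mu\ge1/B$. In both cases $R\le Ce^{2ht}$, with $C$ independent of $h$.

The derivatives of $\partial_y\ell=(1+\gamma)/\mu$ in $\theta$, up to order three, are bounded by $C\mu^{-1}(1+y/\mu)^3$. By (6), $y/\mu\le Rt$. For $j=2,3$, the derivative $\nabla^j\ell$ vanishes at $y=0$, so
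$$
|\partial_t\nabla^j\ell|\le CR(1+Rt)^3\le Ce^{t/4},\qquad|\nabla^j\ell|\le Ce^{t/4}.\tag{11}
$$
Therefore, for all $\theta\in\Theta_h$,
$$
\nabla^2\ell(Y\mid\theta(V))\succeq A:=\nabla^2\ell(Y\mid\theta_0(V))-Ch\,e^{\Lambda_0(Y)/4}I_2 .
$$

By (A2) and (11), $E[|A|^2\mid V]\le C$. Integration by parts with the same bounds shows that $E[\nabla^2\ell(Y\mid\theta_0(V))\mid V]$ differs by at most $C\alpha_N$ from the GPD information matrix
$$
\frac1{(1+\gamma_0)(1+2\gamma_0)}\begin{pmatrix}2&1\\1&1+\gamma_0\end{pmatrix}.
$$
This matrix is uniformly positive definite for $0\le\gamma_0\le\gamma_+$. We can thus fix $h$ so that $E[A\mid V]\succeq cI_2$ for large $N$.

Let $\psi$ be the vector of an orthonormal basis of $\mathcal T_K$. Condition (A4) gives $|\psi(v)|^2\le C_0D$. In this basis, the Hessian of $\ell_{pen}$ on $\Theta_h$ dominates $H_n=P_n[A\otimes\psi\psi^\top]$. We have $E[H_n]\succeq cI_{2D}$ and, in Frobenius norm,
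$$
E\|H_n-E[H_n]\|_F^2\le\frac1nE\left[\|A\|_F^2|\psi(V)|^4\right]\le\frac{CC_0^2D^2}n\to0 .
$$
So $H_n$ is positive definite with probability tending to one. $\square$

**Proof of Theorem 4.** Write $\ell_\theta(y,v)=\ell(y\mid\theta(v))$.

*Step 1: a point of low risk for every sign pattern.* For $\omega\in\{-1,1\}^q$, define $\theta_\omega$ by
$$
\gamma_\omega=-a(1+b\,\omega^\top W),\qquad\sigma_\omega=\gamma_\omega/\gamma_0 .
$$
On the support of $W$,
$$
\log\sigma_\omega=\log\left(\frac{1-b}{1+b}\right)\sum_{j:\,\omega_j=-1}W_j .
$$
Hence $\theta_\omega\in\Theta$ and $J(\theta_\omega)=0$. Moreover $\mu_\omega=\sigma_\omega\mu_0$, so $\theta_\omega$ reproduces every true endpoint. By (2),
$$
\mathcal R(\theta_\omega)\le\frac\pi2\left\{\phi\left(\frac{1+b}{1-b}\right)+\phi\left(\frac{1-b}{1+b}\right)\right\}=\frac{2\pi b^2}{1-b^2}.\tag{12}
$$

*Step 2: a barrier between the sign patterns.* Let $F$ be the set of $\theta\in\Theta$ that do not depend on $z$ and have $\beta_j=0$ for some $j$. It is compact and does not depend on $n$.

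Take $\theta\in F$ with $\beta_j=0$ and finite risk. Its shape has a common value $\gamma$ at $W=0,\pm e_j$. The log link gives $\sigma(0)^2=\sigma(e_j)\sigma(-e_j)$. Finite risk requires the fitted supports to contain the true ones, that is,
$$
-\gamma/\sigma(\pm e_j)\le a(1\pm b).
$$
If $\gamma<0$, multiplying these two inequalities gives
$$
-\gamma/\sigma(0)\le a\sqrt{1-b^2}.
$$
This also holds if $\gamma\ge0$. Thus $(\gamma,\sigma(0))$ lies in a compact subset of $\mathcal B$ that excludes the true value $(-a,1)$.

The total variation distance between two GPDs is continuous in their parameters and vanishes only when they agree. By Pinsker's inequality, the divergence at $W=0$ is therefore at least some $c_0=c_0(a,b,\mathcal B)>0$. Choose $\pi_0\le1/2$ so that $(1-\pi_0)c_0>2\pi_0b^2/(1-b^2)$. For $\pi<\pi_0$, (12) then gives
$$
\inf_{\theta\in F}P\ell_\theta>\max_\omega P\ell_{\theta_\omega}.\tag{13}
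$$

*Step 3: the barrier in the sample.* Let $\ell^M=\min(\ell,M)$. By (1), $\ell\ge-\log B$ on the box. On the set where $\ell\le M+1$, the function $\Lambda$ is bounded, so $y$, $1/\mu$ and $\nabla\ell$ are bounded too. Hence $\ell^M$ is bounded and Lipschitz in the parameter, uniformly in $y$.

The continuous functions $\theta\mapsto P\ell_\theta^M$ increase to $P\ell_\theta$ as $M\to\infty$. Since $F$ is compact, their minima on $F$ increase to $\inf_FP\ell_\theta$. By (13), there are $M$ and $c_2>0$ such that
$$
P\ell^M_\theta\ge\max_\omega P\ell_{\theta_\omega}+c_2\tag{14}
$$
for all $\theta\in F$.

Now take any $\theta\in\Theta$ with some $\beta_j=0$. Freezing $z$ at any value produces an element of $F$, and $Z$ is independent of $(Y,W)$. Hence (14) holds for this $\theta$ as well.

Apply Lemma 4 to $\ell_\theta^M-\ell_{\theta_0}^M$, and the law of large numbers to $\ell^M_{\theta_0}$. This gives $\sup_{\theta\in\Theta}(P-P_n)\ell_\theta^M=o_P(1)$. Also $\ell_{pen}(\theta_\omega)=P_n\ell_{\theta_\omega}\to P\ell_{\theta_\omega}$ in probability. Since $J\ge0$ and $\ell\ge\ell^M$, with probability tending to one,
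$$
\inf\{\ell_{pen}(\theta):\theta\in\Theta,\ \beta_j=0\text{ for some }j\}>\max_\omega\ell_{pen}(\theta_\omega).\tag{15}
$$

On this event, minimize $\ell_{pen}$ over the compact set $\{\theta\in\Theta:\omega_j\beta_j\le0\text{ for all }j\}$, which contains $\theta_\omega$. By (15), the minimizer has $\omega_j\hat\beta_j<0$ for all $j$. It is therefore a local minimizer on $\Theta$.

If $\omega_j=-1$ for some $j$, then $\hat\beta_j>0$. The points $W=\pm e_j$ alone then contribute at least $(\pi/q)(\hat\beta_j+ab)^2\ge\pi a^2b^2/q$ to $\|\hat\gamma-\gamma_0\|_{L_2}^2$.

*Step 4: interior solutions.* Let $d=0$ and let $(-a,1)$ be interior to $\mathcal B$. As in Step 2, there is $c_3>0$ such that $\mathrm{KL}(\theta',\theta)\ge c_3$ for all $\theta'$ near $(-a,1)$ and all $\theta\in\partial\mathcal B$. For small $b$, any $\theta\in\Theta$ that takes a value in $\partial\mathcal B$ therefore has risk at least $\pi c_3/(2q)$. This exceeds the bound in (12) when $4qb^2/(1-b^2)<c_3$.

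We can then add these points to $F$ and repeat Step 3. The resulting minimizers take all their values in the interior of $\mathcal B$, so they are interior points of $\Theta$. $\square$
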